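# Descent Directions Attain the High-Order Rates of Non-Convex Optimization at Polynomial Cost in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Normalized and sign-based methods tolerate corrupted gradients because they use nothing but a descent direction. Their standard guarantee is $\mathcal O(\epsilon^{-2})$ queries for an $\epsilon$-stationary point, whereas methods with exact derivatives need $\mathcal O(\epsilon^{-(k+1)/k})$ queries when the $k$th derivative is Lipschitz. We show that descent directions suffice for the faster rate. Let every query return an adversarially chosen direction whose cosine with the gradient is at least $\nu>0$. For each fixed $k$ and known problem constants, we find an $\epsilon$-stationary point in $\mathbb R^d$ with probability $0.9$ using $\tilde{\mathcal O}(d^k(\nu\epsilon)^{-(k+1)/k})$ queries. The exponent of $\epsilon$ is unchanged for block-normalized gradients that are arbitrarily corrupted with probability below $1/2$. No randomized method with polynomial dependence on $d$ has a smaller exponent, even with exact values and derivatives of all orders. Under gradient domination on a sublevel set, the number of queries for an $\epsilon$-optimal point grows as $d^k\epsilon^{-1/k}$, up to logarithms.**

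## I. INTRODUCTION

Normalizing a gradient limits the damage that a faulty answer can do. Turan, Uribe, Wai, and Alizadeh [1] made this precise for the normalized random block coordinate method (NRBCM). They showed that it reaches gradient norm $\mathcal O(T^{-1/2})$ in $T$ steps even if an adversary replaces each partial gradient with a probability below $1/2$. They proposed the robustness of high-order methods as a subject for further study.

High-order methods improve the rate to $\mathcal O(T^{-k/(k+1)})$ when the $k$th derivative is Lipschitz [3], [4]. They do so by minimizing an accurate Taylor model, and normalization destroys the information needed to build one. For example, the gradient signs of $\sum_j c_jf_j(x_j)$ do not depend on the weights $c_j>0$. If an adversary may also tilt every answer by a fixed angle, finite differences are dominated by that error. It therefore seems that one must choose between the robustness of normalization and the speed of high-order methods.

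We show that both are available, at a cost polynomial in the dimension. Our method never estimates a Taylor model. Instead, it queries a few nearby points and computes a probability distribution on them that satisfies a descent inequality for *all* polynomials of degree $k$ at once. The inequality then holds for the unknown Taylor polynomial too.

The results are as follows. Throughout, $k$ is fixed and the objective is bounded below with a Lipschitz $k$th derivative.

- Any oracle that returns a direction with cosine at least $\nu>0$ to the gradient yields an $\epsilon$-stationary point in $\tilde{\mathcal O}(d^k(\nu\epsilon)^{-(k+1)/k})$ queries (Theorem 1). The same exponent holds for the corrupted block feedback of [1], even when all magnitudes are adversarial (Corollary 1).
- Under gradient domination on a sublevel set, the exponent for an $\epsilon$-optimal point is $1/k$ (Theorem 2). The corresponding exponent in [1] is $1$.
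- For every $\eta>0$, randomized methods with exact derivatives of all orders need $\epsilon^{-(k+1)/k+\eta}$ queries in some dimension $d\le\epsilon^{-\eta}$, once $\epsilon$ is small (Theorem 3). Hence, when polynomial factors in $d$ are allowed, a descent direction and the full Taylor series have the same optimal exponent.

**Related work:** Three lines of research are closest to this paper.

1) *Unreliable derivatives:* Normalized methods under random corruption are analyzed in [1], [2], sign methods in [5], and trust-region methods with relative gradient errors in [6]. Fast sign-based box splitting for special function classes is studied in [7]. High-order rates are known with finite differences [8], with probabilistic models [9], and without function values [10]; see also the survey [11]. Those rates require accurate derivative estimates. Comparisons of function values determine the gradient direction to any precision [12]. They support acceleration for convex functions [13] and the exponent $3/2$ for Lipschitz Hessians [14]. Our oracle provides neither comparisons nor a way to refine a direction. We are not aware of an earlier exponent below $2$ for it.

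2) *Certificates from cutting planes:* Our inner loop runs a cutting-plane method on an infeasible system and extracts a mixture from the cuts. This is the "ellipsoid against hope" idea of [15], related to accuracy certificates [16] and used for expected variational inequalities in [17]. Testing a distribution against gradient fields also appears in the equilibrium notions of [18]. The new ingredient is the system to which we apply the idea, an implicit step tested against polynomials. A constructive form of Ekeland's principle [19] separates it with one query, whatever the answer.

3) *Lower bounds:* The exponent $(k+1)/k$ is optimal in dimension polynomial in $1/\epsilon$ [20]. That result does not restrict methods whose cost contains a factor such as $d^k$. The fixed-dimensional lower bounds of [21]–[23], for $k=1$, have smaller exponents. Like [20], we hide random vectors from the algorithm, but we reuse coordinates recursively to keep the dimension small.

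**Paper Organization:** Section II defines the feedback. Section III presents the method and its guarantees. Section IV proves the lower bound, and Section V discusses limitations.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced norm of multilinear forms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Constants in $\mathcal O(\cdot)$ may depend on $k$, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms of the problem parameters. The normalization of the zero vector is zero.

## II. PROBLEM SETUP

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with

$$f^\star=\inf_{x\in\mathbb R^d}f(x)>-\infty. \tag{1}$$

A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. For $\nu\in(0,1]$, a *$\nu$-direction oracle* answers a query $z$ with a vector $u$ such that

$$\|u\|\le1,\qquad \langle u,\nabla f(z)\rangle\ge\nu\|\nabla f(z)\|. \tag{2}$$

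Subject to (2), the answer is chosen by an adversary who knows $f$, the algorithm, and the entire past. No function values are available. After scaling, each of the following is such an oracle:

- the gradient normalized separately on $q$ blocks of coordinates, with $\nu=q^{-1/2}$;
- the vector of gradient signs, or the index and sign of a largest partial derivative, with $\nu=d^{-1/2}$;
- the polar factor of an $a\times b$ matrix gradient, with $\nu=\min\{a,b\}^{-1/2}$;
- any vector $g$ with $\|g-\nabla f(z)\|\le\alpha\|\nabla f(z)\|$ and $\alpha<1$, with $\nu=\sqrt{1-\alpha^2}$.

We also consider the feedback of [1] with untrusted magnitudes. Let $\nabla_if$ be the partial gradient for block $i\in[q]$. Given the past, a query $(z,i)$ returns

$$\begin{cases}\text{an arbitrary positive multiple of }\nabla_if(z)&\text{with probability at least }1-\bar p_i,\\ \text{an arbitrary vector}&\text{otherwise,}\end{cases} \tag{3}$$

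where $\bar p_i<1/2$ is known. If the multiple were always $1$, repeated queries would recover the exact gradient and finite differences would apply. Under (2) or (3), repetition cannot recover the gradient.

## III. HIGH-ORDER RATES FROM DESCENT DIRECTIONS

The analysis of an explicit step $x-\gamma u$ loses a term of order $\gamma^2$, however smooth $f$ is. We look instead for a random query point $z$ near $x$, with answer $u$, such that

$$\mathbb E\big[Q(z)+\gamma\langle u,\nabla Q(z)\rangle\big]\approx Q(x)$$

for every polynomial $Q$ of degree at most $k$. For linear $Q$, this is the implicit step $z=x-\gamma u$ in expectation. We call the resulting algorithm the implicit direction method (IDM).

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$ that vanish at $0$. Its dimension is $D=\binom{d+k}{k}-1\le kd^k$. We give it the Euclidean norm $|Q|^2=\sum_{j=1}^k\|\nabla^jQ(0)\|_F^2$ and identify it with its dual. Taylor's formula, the Cauchy–Schwarz inequality, and $\sum_{j\ge0}(j!)^{-2}<4$ give

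$$\max\{|Q(\xi)|,\ \|\nabla Q(\xi)\|,\ \|\nabla^2Q(\xi)\|\}\le2|Q|\qquad\text{for }\|\xi\|\le1. \tag{4}$$

---

**Algorithm 1** Implicit Direction Method

**Input:** $x_0$, horizon $T$, and parameters $r,h,\delta,J$.

For $t=0,\dots,T-1$:

1. Set $K_1=\{Q\in\mathcal P:|Q|\le1\}$.
2. For $i=1,\dots,J$:
   - (a) Let $Q_i$ be the centroid of $K_i$, and set $\xi_i=0$.
   - (b) While $Q_i(\xi_i)+h\|\nabla Q_i(\xi_i)\|>\delta$, replace $\xi_i$ by $\xi_i-\delta\,\nabla Q_i(\xi_i)/\|\nabla Q_i(\xi_i)\|$.
   - (c) Query $z_i=x_t+r\xi_i$ and receive $u_i$.
   - (d) Define the linear functional $a_i(Q)=Q(\xi_i)+h\langle u_i,\nabla Q(\xi_i)\rangle$, and set $K_{i+1}=\{Q\in K_i:a_i(Q)\ge a_i(Q_i)\}$.
3. Find a probability vector $w$ that minimizes $|\sum_iw_ia_i|$.
4. Set $x_{t+1}=z_i$ with probability $w_i$.

---

Only Step 2(c) calls the oracle. The polynomials $Q_i$ need not resemble $f$.

**Assumption 1.** *The function $f$ is $k\ge1$ times differentiable, $\nabla^kf$ is $L$-Lipschitz, and $f(x_0)-f^\star\le\Delta$. With $\rho=(\Delta/L)^{1/(k+1)}$, we have $\rho^j\|\nabla^jf(x_0)\|\le M\Delta$ for $j\in[k]$. The constants $L,\Delta>0$ and $M\ge1$ are known.*

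The constant $M$ concerns only the initial point and will enter the query bounds only logarithmically. For an integer $N\ge T$, we set

$$\ell=\big\lceil\log_2(96kd^kMN^{k+1})\big\rceil,\quad \delta=3\cdot2^{-\ell},\quad h=\frac1{4\ell},\quad J=2D\ell,\quad r=\rho N^{-1/(k+1)}. \tag{5}$$

Then $\ell\ge7$, so $\delta\le1/32$ and $2\ell\delta\le1$.

**Lemma 1.** *Step 2(b) ends after at most $1/(2\delta)$ updates. Consequently $\|\xi_i\|\le1/2$, and $a_i(Q_i)\le\delta$ for every answer with $\|u_i\|\le1$.*

*Proof:* Let $V=\delta-Q_i(\xi_i)$, which starts at $\delta$. An update occurs only if $\|\nabla Q_i(\xi_i)\|>V/h$. By (4), an update within the unit ball changes a value $V\ge\delta$ to at least

$$V+\delta V/h-\delta^2\ge(1+2\ell\delta)V\ge2^{2\ell\delta}V.$$

On the unit ball, $V\le3=\delta2^\ell$. Thus, if the first $j$ updates stay in that ball, then $j\delta\le1/2$. The next update then also stays in the ball, and induction gives the bound on the number of updates. At termination, $a_i(Q_i)\le Q_i(\xi_i)+h\|\nabla Q_i(\xi_i)\|\le\delta$. ∎

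We use Grünbaum's theorem [24]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 2.** *For arbitrary answers with $\|u_i\|\le1$, the weights in Step 3 satisfy $|\sum_iw_ia_i|\le8\delta$.*

*Proof:* Let $a=\sum_iw_ia_i$, and suppose that $|a|>8\delta$. Since $a$ is the point of least norm in the convex hull of the $a_i$, the polynomial $Q^\circ=a/|a|$ satisfies $a_i(Q^\circ)\ge|a|$ for all $i$. In particular, every $a_i$ is nonzero.

By (4), $|a_i|\le2+2h\le3$. Hence every $Q$ with $|Q-Q^\circ/2|\le\delta$ lies in $K_1$ and satisfies

$$a_i(Q)>4\delta-3\delta\ge a_i(Q_i)\qquad\text{for all }i.$$

So $K_{J+1}$ contains a ball of radius $\delta$. Since $(1-1/e)^2<1/2$, Grünbaum's theorem gives

$$\delta^D\le\frac{\operatorname{vol}K_{J+1}}{\operatorname{vol}K_1}\le(1-1/e)^{2D\ell}<2^{-D\ell}<\delta^D,$$

a contradiction. ∎

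The next lemma takes the place of the usual descent lemma. It does not require (2).

**Lemma 3** (High-Order Descent Lemma). *Under Assumption 1, with parameters (5) and arbitrary answers $\|u_i\|\le1$, every iteration satisfies*

$$\sum_{i=1}^Jw_i\big[f(z_i)+hr\langle u_i,\nabla f(z_i)\rangle\big]\le f(x_t)+\frac\Delta N. \tag{6}$$

*Proof:* Rescale $x$ by $\rho$ and $f$ by $\Delta$, so that $L=\Delta=\rho=1$ and $r^{k+1}=1/N$. Then $\|x_t-x_0\|\le N-1$, and Taylor's theorem at $x_0$ gives

$$\|\nabla^jf(x_t)\|\le M\sum_{l=0}^k(N-1)^l\le MN^k,\qquad j\in[k].$$

Let $P\in\mathcal P$ be the Taylor polynomial of degree $k$ of $\xi\mapsto f(x_t+r\xi)-f(x_t)$. The last bound implies $|P|\le kd^kMN^k$. By Lemma 2 and (5),

$$\sum_iw_i\big[P(\xi_i)+h\langle u_i,\nabla P(\xi_i)\rangle\big]\le8\delta|P|\le\frac1{4N}. \tag{7}$$

The Taylor remainders satisfy

$$|f(z_i)-f(x_t)-P(\xi_i)|\le\frac{r^{k+1}}{(k+1)!}\le\frac1{2N},\qquad \|r\nabla f(z_i)-\nabla P(\xi_i)\|\le\frac{r^{k+1}}{k!}\le\frac1N.$$

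Substituting these in (7) and using $h\le1/4$ proves (6). ∎

We measure accuracy by the scale-invariant quantity

$$\Gamma=\Delta L^{1/k}\epsilon^{-(k+1)/k}. \tag{8}$$

Up to a constant, this is the iteration bound of the exact $k$th-order method [4].

**Theorem 1.** *Under Assumption 1, Algorithm 1 with parameters (5), $N=T$, and any $\nu$-direction oracle satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le\frac{8\ell}{\nu}\,L^{\frac1{k+1}}\Big(\frac\Delta T\Big)^{\frac k{k+1}}. \tag{9}$$

*If $\Gamma\ge1$ and $\nu$ is known, $T$ can be chosen so that a uniformly random iterate is $\epsilon$-stationary with probability at least $0.9$, and the number of queries is*

$$\mathcal O\Big(d^k\,\nu^{-1-1/k}\,\Gamma\,\log^{2+1/k}\frac{2dM\Gamma}{\nu}\Big). \tag{10}$$

*Proof:* Let $\mathcal F_t$ be the history up to the choice of $x_t$. The draw in Step 4 takes place after all answers of the iteration are fixed. Hence (2) and (6) give

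$$\mathbb E\big[f(x_{t+1})+hr\nu\|\nabla f(x_{t+1})\|\ \big|\ \mathcal F_t\big]\le f(x_t)+\Delta/N. \tag{11}$$

Summing over $t$ with $N=T$ yields $hr\nu\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le2\Delta$, which is (9).

The right side of (9) equals $(8\ell\epsilon/\nu)(\Gamma/T)^{k/(k+1)}$. It is at most $\epsilon/10$ once $T\ge(80\ell/\nu)^{1+1/k}\Gamma$. For the least power of two $T$ with this property, $\ell=\mathcal O(\log(2dM\Gamma/\nu))$ and $T\le2(80\ell/\nu)^{1+1/k}\Gamma$. Markov's inequality gives the success probability, and the number of queries is $2D\ell T$. ∎

For $k=1$, the rate in (9) is the $T^{-1/2}$ of NRBCM, up to a logarithm. For $k=2$, it is the $T^{-2/3}$ of cubic regularization, and it holds even if every gradient is tilted by $89^\circ$.

Answers that are sometimes entirely wrong can be handled by a standard amplification.

**Corollary 1.** *Let Assumption 1 hold and $\Gamma\ge1$. An $\epsilon$-stationary point can be found with probability at least $0.89$:*

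1) *under the block feedback (3), with*

$$\tilde{\mathcal O}\Big(d^k\,q^{\frac{k+1}{2k}}\,\Gamma\sum_{i=1}^q\frac1{(1-2\bar p_i)^2}\Big)\ \text{queries;}$$

2) *under any feedback with $\|u\|\le1$ and $\mathbb E[\langle u,\nabla f(z)\rangle\mid\text{past}]\ge\nu\|\nabla f(z)\|$ for a known $\nu>0$, with $\tilde{\mathcal O}(d^k\nu^{-3-1/k}\Gamma)$ queries.*

*Proof:* Let $\sigma=1/(100JT)$. In case 1, query block $i$ at $z$ a total of $\lceil2\ln(q/\sigma)/(1-2\bar p_i)^2\rceil$ times and normalize the answers. Keep the value that has a strict majority, or zero if there is none. By the Azuma–Hoeffding inequality, all $q$ retained values are the true normalized partial gradients, except with probability $\sigma$. Their concatenation divided by $\sqrt q$ then satisfies (2) with $\nu=q^{-1/2}$.

In case 2, average $\lceil8\ln(1/\sigma)/\nu^2\rceil$ answers. The same inequality, applied along $\nabla f(z)$, gives (2) with $\nu/2$, except with probability $\sigma$.

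In both cases, replacing each failed direction by the normalized gradient defines a valid direction oracle. The actual run agrees with the run on that oracle except with probability $JT\sigma=0.01$. Theorem 1 completes the proof. ∎

Faster rates hold under gradient domination. We require the condition used in [1] only on a sublevel set.

**Assumption 2.** *There is a known $\mu>0$ such that $\|\nabla f(x)\|\ge\mu(f(x)-f^\star)$ whenever $f(x)-f^\star\le20\Delta$.*

A convex function satisfies this with $\mu=1/R$ if that sublevel set lies within distance $R$ of a minimizer.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\Delta$. For a $\nu$-direction oracle with known $\nu$, there are $T\le N$ such that Algorithm 1 with parameters (5) satisfies $f(x_T)-f^\star\le\epsilon$ with probability at least $0.8$. The number of queries is*

$$\tilde{\mathcal O}\Big(d^k\Big(1+(\nu\mu)^{-1-1/k}(L/\epsilon)^{1/k}\Big)\Big). \tag{12}$$

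Appendix A contains the proof. The amplification in Corollary 1 applies here as well. For fixed problem constants, the objective error thus decays as $\tilde{\mathcal O}(T^{-k})$, compared with $\mathcal O(\log(T)/T)$ for NRBCM.

## IV. OPTIMALITY OF THE EXPONENT

Since (10) contains the factor $d^k$, a matching lower bound must hold in a dimension that is negligible compared with $\Gamma$. We prove one for a much stronger oracle.

**Theorem 3.** *For every $k\ge1$ and $\eta\in(0,1)$, there is $\Gamma_0$ with the following property. If $L,\Delta,\epsilon$ give $\Gamma\ge\Gamma_0$, then there are $d\le\Gamma^\eta$ and a distribution on $C^\infty$ functions on $\mathbb R^d$ that satisfy Assumption 1 with $x_0=0$ and $M=1$. On this distribution, every randomized algorithm with at most $\Gamma^{1-\eta}$ queries outputs an $\epsilon$-stationary point with probability at most $0.1$. This holds even if each query returns the exact value and all derivatives.*

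A query bound $\mathcal O(d^a\Gamma^b)$ with constants $a\ge0$ and $b<1$ is therefore impossible, as one sees by taking $\eta<(1-b)/(a+1)$. The exponent in Theorem 1 and Corollary 1 is thus optimal among methods with polynomial dependence on $d$.

The hard function has $n$ vector *registers*, each associated with a hidden unit vector. A stationary point must align many registers with their vectors. A scalar *pointer* selects a register, and the hidden vector becomes visible only after a smaller instance of the same problem has been solved. The $n$ smaller instances are independent but share two sets of coordinates. Each level of the recursion multiplies the work by a constant times $n$ and only about doubles the dimension.

### A. Construction

Fix an integer $m>2/\eta$ and a large even integer $n$. In this section, constants may depend on $k$ and $m$ but not on $n$. Choose smooth functions from $\mathbb R$ to $[0,1]$ as follows:

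- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\chi$ equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$, with $|\chi'|\le2$.
- $\theta$ equals $1$ on $[-2/3,2/3]$ and has compact support in $(-1,1)$, with $|\theta'|\le4$.
- $\beta$ is supported in $[-2/3,2/3]$, and $\sum_{t\in\mathbb Z}\beta(\cdot-t)=1$.
- $\zeta$ equals $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$.

Replace $\theta$ and $\beta$ by their $n$-periodic extensions. Define $\omega$ by $\omega(0)=0$ and $\omega'=\beta-1/n$. It is $n$-periodic, and $|\omega|\le1$.

Let $E_j=(64n)^j$, and let $G_0$ be the constant $-2$, with no variables. For $j\ge1$, put $E=E_{j-1}$. The random function $G_j$ has variables

$$x=(E\tau,\ Ey_1,\dots,Ey_n,\ x^0,\ x^1).$$

Here $\tau\in\mathbb R$ is the pointer, the $y_t\in\mathbb R^n$ are registers, and $x^0,x^1$ are two copies of the variables of $G_{j-1}$.

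Independently draw copies $g_1,\dots,g_n$ of $G_{j-1}$ and uniform unit vectors $v_1,\dots,v_n\in\mathbb R^n$. Set

$$s_t=g_t(x^{t\bmod2})/E,\qquad \pi_t=\langle v_t,y_t\rangle\,\zeta(\|y_t\|^2),\qquad H=\sum_{t=1}^n\psi(\pi_t),$$

and define

$$\frac{G_j(x)}E=\sum_{t=1}^n\theta(\tau-t)\Big(s_t-\frac{\chi(s_t)\pi_t}{16}\Big)-512\sum_{t=1}^n\big(2+\omega(\tau-t)\big)\psi(\pi_t). \tag{13}$$

Note that $|\pi_t|\le4$. At most two indices have $\tau-t\in\operatorname{supp}\theta$, and two such indices have different parity.

Call a unit direction *admissible* at $x$ if its component in each register $y$ with $\|y\|\ge1$, at any depth of the recursion, has nonpositive inner product with $y$.

**Lemma 4.** *For $j\in[m]$, every realization of $G_j$ has the following properties.*

1) *$|G_j|\le25E_j$. If $H<n/48$, then $G_j>-E_j$. If $H\ge n/2$, then $G_j<-2E_j$.*
2) *All derivatives of $G_j$ of orders $1,\dots,k+1$ have norm $\mathcal O(n)$.*
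3) *If all registers have norm at most $3$ and $G_j(x)\ge-2E_j$, then some admissible direction $e$ satisfies $\langle e,\nabla G_j(x)\rangle\le-2^{-j-6}$.*

*Proof:* We use induction on $j$.

1) Since $|s_t|\le25$, the first sum in (13) has absolute value at most $51$. Therefore

$$-1536H-51\le G_j/E\le-512H+51. \tag{14}$$

All three claims follow from $0\le H\le n$ and $E_j=64nE$.

2) The $n$ terms of the second sum have bounded derivatives in $(\tau,y_t)$. Multiplying by $E$ and passing to the variable $x$ scales a derivative of order $l$ by $E^{1-l}\le1$. So this sum contributes $\mathcal O(n)$.

Near any point, the first sum has at most two nonzero terms. Each is a function of $(\tau,y_t,s_t)$ with bounded derivatives. For $j=1$, $s_t$ is constant and the claim follows. For $j\ge2$, the map $x\mapsto(\tau,y_t,s_t)$ has derivatives of orders $1,\dots,k+1$ of size $\mathcal O(n/E)$, and $n/E\le1$. By the chain rule, each term contributes $E\cdot\mathcal O(n/E)=\mathcal O(n)$.

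3) Let $I=\{t:\theta(\tau-t)=1\}$. There are three cases.

*Some $t\in I$ has $s_t>-2$.* Then $j\ge2$. Use the admissible direction for $g_t$ in the coordinates $x^{t\bmod2}$. Locally, only term $t$ depends on these coordinates. The derivative of $g_t$ is multiplied by $1-\chi'(s_t)\pi_t/16\ge1/2$, which gives the claim.

*Some $t\in I$ has $s_t\le-2$ and $\pi_t<1/2$.* Move register $t$ in the direction of $v_t-y_t$. This is admissible because $\langle v_t-y_t,y_t\rangle=\pi_t-\|y_t\|^2$. The directional derivative equals

$$-\Big(\frac1{16}+512\big(2+\omega(\tau-t)\big)\psi'(\pi_t)\Big)\frac{1-\pi_t}{\|v_t-y_t\|}\le-\frac1{16}\cdot\frac18=-2^{-7}.$$

*Every $t\in I$ has $\pi_t\ge1/2$.* Since $\beta(\tau-t)>0$ only for $t\in I$, we have $\sum_t\beta(\tau-t)\psi(\pi_t)=1$. Also $H<n/2$ by part 1. The derivative along the pointer coordinate is therefore at most

$$2\cdot4\cdot(25+1/4)-512(1-H/n)\le-54.$$

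This direction changes no register, so it is admissible. ∎

It remains to confine the registers. Let $\varphi$ be smooth and nondecreasing, with $\varphi=0$ on $[0,1]$ and $\varphi'=1$ on $[2,\infty)$. Choose a deterministic $\Lambda=\mathcal O(n)$ with $\Lambda\ge1+\sup\|\nabla G_m\|$ for all realizations. Define

$$f=G_m+\Lambda\sum_yE_y\,\varphi(\|y\|), \tag{15}$$

where $y$ runs over all registers and $E_y$ is the scale of $y$.

If some register has norm above $3$, the radial derivative of $f$ in that register is at least $1$. Otherwise Lemma 4(3) applies whenever $G_m\ge-2E_m$, and the penalty has nonpositive derivative along admissible directions. With $\epsilon_0=2^{-m-7}$, we conclude that

$$\|\nabla f(x)\|\le\epsilon_0\quad\Longrightarrow\quad G_m(x)<-2E_m. \tag{16}$$

The penalty is nonnegative and vanishes near $0$. Its derivatives of orders $2,\dots,k+1$ are block diagonal and have norm $\mathcal O(n)$. Hence $f(0)-f^\star\le\Delta_n:=50E_m$. For a suitable constant $C$, the number $L_n:=Cn$ bounds both $\sup\|\nabla^{k+1}f\|$ and $\|\nabla^jf(0)\|$ for $j\in[k]$.

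For large $n$ we have $\rho\ge1$, so $\rho^jL_n\le\rho^{k+1}L_n=\Delta_n$. Thus Assumption 1 holds with $M=1$. The dimension and the quantity (8) are

$$d=(2^m-1)(n^2+1),\qquad \Gamma_n=\Delta_nL_n^{1/k}\epsilon_0^{-(k+1)/k}=\Theta(n^{m+1/k}). \tag{17}$$

### B. Proof of Theorem 3

The recursion defines an $n$-ary tree of depth $m$. The root carries $G_m$. If a node carries a copy of $G_j$ with $j\ge1$, its $t$th child carries the function $g_t$ and the vector $v_t$ from (13). Leaves carry $G_0$.

At a point $x$, declare the root *active*. Declare the $t$th child of an active node active if the parent's pointer satisfies $\tau-t\in\operatorname{supp}\theta$. Activity depends only on $x$, and at most $2^m$ leaves are active.

For a set $S$ of non-root nodes, let $f_S$ be obtained from $f$ by replacing $\pi_c$ with $0$ for every non-root node $c\notin S$. This function depends only on the vectors of the nodes in $S$. Lemma 4(1) remains valid after the replacement, since its proof uses only $|\pi_c|\le4$.

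*A simulated oracle.* Fix the random seed of an algorithm that makes fewer than $(n/96)^m$ queries, and count its output as one more query. Start with $S_0=\emptyset$. At the $i$th query $z_i$, form $S_i$ by adding to $S_{i-1}$:

- every active leaf;
- every other active non-root node that has at least $n/48$ children in $S_{i-1}$.

Answer with the value and all derivatives of $f_{S_i}$ at $z_i$.

The set $S_i$ is determined by $S_{i-1}$ and $z_i$. Therefore, given the first $i-1$ answers, the vectors outside $S_{i-1}$ remain independent and uniform. The event $\pi_c\ge1/4$ requires $v_c$ to have inner product at least $1/16$ with a unit vector determined by the query. Such a spherical cap has measure at most $e^{-n/512}$ [25, Lemma 2.2].

There are at most $2n^m$ nodes and at most $n^m$ queries. So, except with probability $2n^{2m}e^{-n/512}$, which is at most $0.1$ for large $n$,

$$\pi_c(z_i)<1/4\qquad\text{for all }i\text{ and all non-root }c\notin S_{i-1}. \tag{18}$$

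*The simulation is exact under (18).* Fix $i$. Near $z_i$, we have $\psi(\pi_c)=0$ for all $c\notin S_{i-1}$, in both $f$ and $f_{S_i}$. By Lemma 4(1), this gives the following fact.

$(\ast)$ If a node carries a copy of $G_j$ with $j\ge1$ and has fewer than $n/48$ children in $S_{i-1}$, then both versions of its function exceed $-E_j$ near $z_i$.

We show, from the leaves upward, that the two versions of the function at each active node agree near $z_i$. This is clear for leaves. Consider a child $c$ of an active node, and its two terms in (13).

The term in the second sum agrees, because either $c\in S_i$ or both versions vanish. If $c$ is inactive, the term in the first sum vanishes near $z_i$. If $c$ is active, then $s_c$ agrees by induction, and there are two possibilities. If $c\in S_i$, then $\pi_c$ agrees too. If $c\notin S_i$, then $(\ast)$ applies to $c$, so $\chi(s_c)=0$ and $\pi_c$ plays no role.

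Thus $f=f_{S_i}$ near $z_i$ for every $i$. Under (18), the real and simulated runs coincide.

*Counting.* Suppose that (18) holds and that some $z_i$ is $\epsilon_0$-stationary. By (16) and $(\ast)$, the root has at least $n/48$ children in $S_{i-1}$. By construction, so does every non-leaf member of $S_{i-1}$. Hence $S_{i-1}$ contains at least $(n/48)^m$ leaves. Each query adds at most $2^m$ leaves, so $i-1\ge(n/96)^m$, which exceeds the query budget. The success probability is therefore at most $0.1$ for every seed.

*Scaling.* Given a large $\Gamma$, take the largest even $n$ with $\Gamma_n\le\Gamma$. Rescale $x$ and $f$ so that $(L_n,\Delta_n)$ becomes $(L,\Delta)$. This preserves $M$ and turns $\epsilon_0$ into a number at least $\epsilon$. By (17), $d=\mathcal O(\Gamma^{2/m})$ and $(n/96)^m=\Omega(\Gamma^{1-1/m})$. Since $m>2/\eta$, for large $\Gamma$ we have $d\le\Gamma^\eta$ and $(n/96)^m>\Gamma^{1-\eta}$. ∎

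## V. CONCLUSIONS

For objectives with a Lipschitz $k$th derivative, adversarial descent directions give the same optimal accuracy exponent $(k+1)/k$ as exact derivatives of all orders, provided that polynomial factors in the dimension are allowed. The exponent survives block normalization, adversarial magnitudes, and arbitrary corruption of each block with probability below $1/2$.

These are bounds on oracle calls, and we report no experiments. Because of the factor $d^k$, IDM improves on NRBCM only when the target accuracy is high relative to the dimension. Its internal computation is also heavy. The ellipsoid method can replace the centroids in Lemma 2, at the cost of a factor $\mathcal O(D)$ in queries. The best dependence on $d$ and $\nu$, adaptation to unknown constants, and the optimality of the exponent in Theorem 2 remain open here.

## APPENDIX

### A. Proof of Theorem 2

Write $e_t=f(x_t)-f^\star$ and $\kappa=hr\nu\mu$. Inequality (11) holds for every $T\le N$. It shows that $e_t+(T-t)\Delta/N$ is a nonnegative supermartingale with initial value at most $2\Delta$. Let $A_t$ be the event that $e_s\le20\Delta$ for all $s\le t$. The maximal inequality gives $\mathbb P(A_T)\ge0.9$.

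By Assumption 2,

$$(1+\kappa)\,e_{t+1}\mathbf 1_{A_{t+1}}\le\big(e_{t+1}+hr\nu\|\nabla f(x_{t+1})\|\big)\mathbf 1_{A_t}.$$

Taking expectations, applying (11), and iterating, we obtain

$$\mathbb E[e_T\mathbf 1_{A_T}]\le\Delta(1+\kappa)^{-T}+\frac{\Delta}{N\kappa}. \tag{19}$$

Put $B=20\Delta/\epsilon\ge20$. Let $N$ be the least power of two with $N\min\{\kappa,1\}\ge B$. It exists because $N\kappa=\nu\mu\rho N^{k/(k+1)}/(4\ell)$ tends to infinity with $N$. Set $T=\lceil(1+1/\kappa)\ln B\rceil$. This choice is allowed, since

$$T\le2(N/B)\ln B+1\le0.3N+1\le N.$$

As $\ln(1+\kappa)\ge\kappa/(1+\kappa)$, the right side of (19) is at most $2\Delta/B=\epsilon/10$. Markov's inequality and $\mathbb P(A_T)\ge0.9$ now give $\mathbb P(e_T\le\epsilon)\ge0.8$.

To count the queries, note that the defining condition fails at $N/2$. One possibility is $N<2B$, and then $1/\kappa\le N/B<2$. The other is $(N/2)^{k/(k+1)}<4\ell B/(\nu\mu\rho)$, and then

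$$\frac1\kappa=\frac{4\ell N^{1/(k+1)}}{\nu\mu\rho}\le2\Big(\frac{4\ell}{\nu\mu\rho}\Big)^{1+1/k}B^{1/k}=2\Big(\frac{4\ell}{\nu\mu}\Big)^{1+1/k}\Big(\frac{20L}{\epsilon}\Big)^{1/k}.$$

In both cases $\ell$ is logarithmic in the problem parameters. The total of $2D\ell T$ queries therefore satisfies (12). ∎
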